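# Finite-Sample Confidence Sets of Asymptotically Exact Size for Regularized Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines and related kernel methods estimate the minimizer $f_{P,\lambda_0}$ of a regularized risk. For smooth losses and kernels, Hable (2012) constructed confidence ellipsoids for $\psi(f_{P,\lambda_0})$ whose level is correct in the limit for each fixed $P$. We show that the level can be guaranteed at every sample size at no first-order cost. For every convex Lipschitz loss and every bounded kernel with separable Hilbert space, we construct confidence sets that keep their level for all $n$ and all distributions $P$. They always have diameter $O(n^{-1/2})$. They agree with the Gaussian ellipsoid up to $o_P(n^{-1/2})$ whenever the target is Gateaux differentiable under linear perturbations of the risk. The result includes simultaneous confidence bands, and it extends to all convex losses under uniform square integrability. For linear functionals and nondegenerate noise, the differentiability condition is necessary. Under a smoothness condition on $P$, a second construction has excess length $O(n^{-2/3}\sqrt{\log n})$, uniformly over kernels.

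## 1 Introduction

Support vector machines, kernel quantile regression and kernel ridge regression fit a function by minimizing an empirical loss plus a squared norm in a reproducing kernel Hilbert space (RKHS) $H$; see [21]. Learning theory judges such a fit by its risk. Statistical inference has to locate the function that is being estimated. For a fixed $\lambda_0>0$, this is the minimizer $f_{P,\lambda_0}$ of
$$f\mapsto\int L(x,y,f(x))\,P(d(x,y))+\lambda_0\|f\|_H^2. \tag{1}$$

Building on the central limit theorem in [9], Hable [10, Theorem 3.9] obtained ellipsoids that contain $\psi(f_{P,\lambda_0})\in\mathbb R^m$ with probability tending to $1-\alpha$. The theorem requires a twice continuously differentiable loss and a smooth kernel on a compact Euclidean set. It gives no guarantee at any given $n$. In the simulations of [10], the coverage at nominal level 95% falls to 74.5% in one setting. Standard concentration bounds are valid for every $n$, but they do not recover the size of the ellipsoid.

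This article obtains both properties at once.

* Theorem 3.2 gives sets with coverage at least $1-\alpha$ for every $n$ that are asymptotically equivalent to the Gaussian ellipsoid, or to the Gaussian simultaneous band. For Lipschitz losses, such as the hinge, pinball, $\varepsilon$-insensitive and logistic losses, coverage needs no assumption on $P$. Equivalence needs only a Gateaux derivative.
* Theorem 3.4 is a converse. For linear functionals and nondegenerate noise, our interval has the Gaussian form at every $P$ at which any valid interval has it.
* Theorem 3.5 gives a rate for the cost of validity that depends on neither the kernel nor the input space.

Finite-sample validity is usually obtained by enlarging an asymptotic set according to a uniform bound on the error of the normal approximation. No such bound tending to zero exists here, because the limit law need not be normal (Example 4). Our construction instead tests, on a small part of the data, whether the estimator responds linearly to perturbations of the risk. The size of that part is chosen from the data without losing the level.

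As in [10], the target is the regularized minimizer for a fixed $\lambda_0$. We make two assumptions that [10] does not need. The functional $\psi$ is Lipschitz on bounded sets, which holds for all the examples there. For non-Lipschitz losses, a tail bound must be known; Theorem 3.4(b) shows that a known second moment bound is not enough.

For smooth losses, Christmann and Hable [5] proved consistency of the bootstrap. Koo et al. [12] proved asymptotic normality for the linear hinge-loss machine. Both results are asymptotic. Singh and Vijaykumar [20] give bootstrap bands for kernel ridge regression, with vanishing regularization and bounds on the coverage error. Csáji and Kis [7] give exact regions for a different target under an invariance assumption on the noise, such as symmetry. Takatsu and Kuchibhotla [22] give uniformly valid sets for general risk minimizers and study the rate of their diameter. Finite-sample validity together with the Gaussian constant is known for means [18, 2, 15, 13, 17] and for least-squares coefficients [8]. We know of no earlier result of this kind for the problem (1).

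Section 2 sets up the problem. Subsection 3.1 states the results and Subsection 3.2 describes the constructions. Section 4 contains examples. The proofs are collected in the appendix.

## 2 Regularized Kernel Methods

Let $\mathcal X$ be a measurable space, let $\mathcal Y\subset\mathbb R$ be closed, and write $z=(x,y)$. The sample $\mathbf D_n=(Z_1,\dots,Z_n)$ is i.i.d. with law $P$. We write $Pg=\int g\,dP$, and $P_D$ is the empirical measure of a data set $D$.

Let $k$ be a bounded measurable kernel with separable RKHS $H$ and feature map $\Phi(x)=k(\cdot,x)$. The loss $L(z,t)$ is real-valued, measurable and convex in $t$, with subdifferential $\partial L=[L'_-,L'_+]$. Put
$$b_a(z)=\sup\{|s|:\ s\in\partial L(z,t),\ |t|\le a\},\qquad a\ge0 .$$
As in [6], we use the shifted risk $\mathcal R_P(f)=P[L(z,f(x))-L(z,0)]$. It is finite if all $b_a$ are integrable, and the shift does not affect minimizers.

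By rescaling the kernel and the loss, we assume from now on that
$$k(x,x)\le1\qquad\text{and}\qquad\lambda_0=\tfrac12 .$$
In particular $\|f\|_\infty\le\|f\|$. For $u\in H$ define the *tilted solution*
$$T_P(u)=\operatorname*{arg\,min}_{f\in H}\ \mathcal R_P(f)+\tfrac12\|f\|^2-\langle u,f\rangle ,$$
and let $T_D=T_{P_D}$. The target is $f_P=T_P(0)$ and the usual estimator is $f_D=T_D(0)$. Two standard facts are recalled in the appendix:
$$f=T_P(u)\iff u=f+P[s\Phi]\ \text{ for a measurable $s$ with } s(z)\in\partial L(z,f(x)), \tag{2}$$
$$\|T_P(u)-T_P(u')\|^2\le\langle u-u',\,T_P(u)-T_P(u')\rangle . \tag{3}$$
By (3), $T_P$ and $T_D$ are 1-Lipschitz.

Fix a function $s_P$ that satisfies (2) for $u=0$. The score $\xi(z)=f_P+s_P(z)\Phi(x)$ has mean zero. For a data set $D$ of size $\ell$, put $W_D=\sqrt\ell\,P_D\xi$. Applying (2) to $P_D$ gives the exact identity
$$f_P=T_D\big(W_D/\sqrt\ell\,\big). \tag{4}$$
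This identity is closely related to the stability bounds in [21, Chapter 5] and to resampling by perturbed estimating equations [16].

## 3 Finite-Sample Confidence Sets

### 3.1 Theory

**Assumption 3.1.** The model $\mathcal P$ is a set of distributions such that, for every $a$,
$$\lim_{t\to\infty}\ \sup_{P\in\mathcal P}P\big[b_a^2\,1\{b_a>t\}\big]=0 .$$
The map $\psi:H\to F$ takes values in a separable Hilbert space and is Lipschitz on bounded sets.

If $L$ is Lipschitz in $t$, uniformly in $z$, then $\mathcal P$ may be the set of **all** distributions. For the least-squares loss one may take $\mathcal P=\{P:P|y|^q\le c\}$ with any $q>2$ and $c<\infty$.

Fix $\rho\ge\sup_{\mathcal P}Pb_0$; then $\|f_P\|\le\rho$ on $\mathcal P$. Put $b=b_{\rho+1}$. Fix $B\ge1$ and a function $\tau\geq0$ with $\tau(t)\to0$ as $t\to\infty$ such that
$$Pb^2\le B^2,\qquad P[b^21\{b>t\}]\le\tau(t)^2\qquad(P\in\mathcal P).$$
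The construction uses $\mathcal P$ only through $\rho$, $B$ and $\tau$. If necessary, we compose $\psi$ with the metric projection onto the ball of radius $\rho+1$ and rescale. We may therefore assume that $\psi$ is 1-Lipschitz on $H$. Write $\theta_P=\psi(f_P)$.

We consider two shapes of confidence sets. Each consists of a seminorm $|\cdot|\le\|\cdot\|$ on $F$ and of sets $\mathcal E(\Sigma,\beta)$ with $\mathcal N(0,\Sigma)$-measure at least $1-\beta$.

* *Ellipsoids.* Here $F=\mathbb R^m$, $|\cdot|$ is the Euclidean norm, and $\mathcal E(\Sigma,\beta)=\{\Sigma^{1/2}v:|v|^2\le\chi^2_{m,\beta}\}$, where $\chi^2_{m,\beta}$ is the $(1-\beta)$-quantile of $\chi^2_m$. We call $\Sigma$ nondegenerate if it is invertible.
* *Balls.* Here $F$ and $|\cdot|$ are arbitrary, and $\mathcal E(\Sigma,\beta)$ is the closed centered $|\cdot|$-ball whose radius is the $(1-\beta)$-quantile of $|\mathbb G|$, $\mathbb G\sim\mathcal N(0,\Sigma)$. We call $\Sigma$ nondegenerate if $|\mathbb G|$ is not almost surely zero. Simultaneous bands are the case $F=H$, $\psi=\mathrm{id}$, $|\cdot|=\|\cdot\|_\infty$.

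Diameters, closed neighborhoods $\mathcal E^\epsilon$ and the Hausdorff distance $d_{\rm Haus}$ refer to $|\cdot|$.

Call $P$ **regular** if there is a linear map $A_P:H\to F$ with
$$\lim_{t\downarrow0}\frac{\psi(T_P(tw))-\theta_P}{t}=A_Pw\qquad\text{for every }w\in H. \tag{5}$$
Then $\|A_P\|\le1$, and we put $\Sigma_P=\operatorname{Cov}(A_P\xi(Z_1))$. No rate is required in (5), and $P$ may put mass on the kinks of the loss.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\alpha\in(0,1)$, and fix one of the two shapes. The sets $C_n$ of Subsection 3.2 have the following properties.*

**(a)** *For every $n\ge1$ and every $P\in\mathcal P$,*
$$\mathbb P(\theta_P\in C_n)\ge1-\alpha .$$

**(b)** *For every sample, $\operatorname{diam}C_n\le17B\sqrt{m/(\alpha n)}$, where $m:=1$ for balls.*

**(c)** *For every regular $P\in\mathcal P$, we have $\sqrt n(\psi(f_{\mathbf D_n})-\theta_P)=-A_PW_{\mathbf D_n}+o_P(1)$ and*
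$$d_{\rm Haus}\Big(\sqrt n\,\big(C_n-\psi(f_{\mathbf D_n})\big),\ \mathcal E(\Sigma_P,\alpha)\Big)\longrightarrow0\quad\text{in probability}. \tag{6}$$
*If $\Sigma_P$ is also nondegenerate, then $\mathbb P(\theta_P\in C_n)\to1-\alpha$.*

In the setting of [10], the guarantee (a) therefore costs nothing to first order.

**Corollary 3.3.** *Suppose in addition that $P\in\mathcal P$ and the hypotheses of [10, Theorem 3.9] hold, and use the ellipsoid shape. Then $P$ is regular, and the Hausdorff distance between $C_n$ and the ellipsoid of that theorem is $o_P(n^{-1/2})$.*

For the remaining two results, let $\psi=\langle a,\cdot\rangle$ with $0<\|a\|\le1$. Let $c_\alpha$ be the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$, and write $\sigma_P^2=\Sigma_P$. A sequence of intervals is *valid on $\mathcal P$* if it satisfies (a). It is *of Wald type at $P$* if its endpoints are
$$\theta_P+P_{\mathbf D_n}\phi\ \pm\ c_\alpha\sqrt{P\phi^2/n}+o_P(n^{-1/2})$$
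for some $\phi\in L_2(P)$ with $P\phi=0$.

**Theorem 3.4.** **(a)** *Let $L$ be Lipschitz, and suppose that $\operatorname{Var}(s_P(Z_1)\mid X_1)>0$ almost surely. There are intervals that are valid for all distributions and of Wald type at $P$ if and only if $P$ is regular.*

**(b)** *Let $L$ be a positive multiple of the least-squares loss, $\mathcal Y=\mathbb R$ and $\mathcal P=\{P:Py^2\le1\}$. No intervals that are valid on $\mathcal P$ satisfy (6) at every $P\in\mathcal P$.*

For the losses treated in [10], the variance condition in (a) is the first part of Assumption 3.8 there. Part (a) is an analogue for intervals of the differentiability results in [23, 11]. Part (b) uses the contamination idea of Bahadur and Savage [3].

The next theorem gives a rate under smoothness of $P$. The loss itself may still have kinks.

**Theorem 3.5.** *Let $|L'_\pm|\le B$. The intervals $I_n$ of Subsection 3.2 are valid for all distributions. Suppose that $\mu(x,t)=\int L'_+(x,y,t)\,P(dy|x)$ has a derivative in $t$ that is bounded by $B'$ and is $B'$-Lipschitz in $t$. Then $P$ is regular and, for all $n\ge2$,*
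$$\mathbb E\operatorname{length}(I_n)\le\frac{2c_\alpha\sigma_P}{\sqrt n}+C\,\frac{\sqrt{\log n}}{n^{2/3}},$$
*where $C$ depends only on $\alpha$, $B$ and $B'$. The construction does not use $B'$.*

### 3.2 Computation of the Confidence Sets

**Notation.** Fix an orthonormal basis $(e_i)$ of $H$. Let $\Pi_d$ be the projection onto its first $d$ elements, and put $r_d(x)=\|\Phi(x)-\Pi_d\Phi(x)\|^2$. Let $\Pi'_j$ be the corresponding projections for a basis of $F$, and put
$$\operatorname{tail}_j(\Sigma)=\big(\operatorname{tr}[(I-\Pi'_j)\Sigma]\big)^{1/2}.$$
In finite dimensions these projections eventually equal the identity. For a data set $D$ of size $\ell$, define the observable map
$$G_D(w)=\sqrt\ell\,\big[\psi(T_D(w/\sqrt\ell))-\psi(f_D)\big].$$

**Constants.** Let $\omega(p)=\inf_{t>0}(2tp^{1/4}+\tau(t))$. This function is nondecreasing and tends to $0$ as $p\downarrow0$. Put $\alpha_j=(1-2^{-j-1})\alpha$ for $j\ge0$, and $\delta_j=(\alpha_j-\alpha_{j-1})/3$ for $j\ge1$. For $j\ge1$, choose $p_j\in(0,\frac12)$ so small that
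$$M_j=\lceil p_j^{-1}\log(1/\delta_j)\rceil,\qquad N_j=(2^{j+1}-2)(M_j+1)$$
satisfy
$$\sqrt{N_j}\,\big(7p_j+3\sqrt{2p_j}\,\omega(2p_j)\big)\le\delta_j,\qquad 3\omega(M_j^{-1/4})+24B\sqrt j\,M_j^{-1/8}\le\delta_j^2 . \tag{7}$$
This is possible because, for fixed $j$, the product $N_jp_j$ stays bounded as $p_j\downarrow0$. Choose $\eta_j>0$ with $\omega(\eta_j)\le p_j$. None of these constants depends on $n$.

**Stages.** Put $\ell_j=\lfloor2^{-j-1}n/(M_j+1)\rfloor$. Stage $j$ is *active* if
$$\ell_j\ge\max\{\sqrt n,\ 2\eta_j^{-2}\log(1/\delta_j)\}.$$
Only finitely many stages are active. An active stage takes disjoint blocks $D^0,\dots,D^{M_j}$ of length $\ell_j$ from the observations with index in $(2^{-j-1}n,\,2^{-j}n]$. It then does the following.

1. Let $d\geq0$ be minimal with $P_{D^0}r_d\le\eta_j/2$. Define a linear map $A$ by $Ae_i=G_{D^0}(e_i)$ for $i\le d$ and $Ae_i=0$ otherwise. Let $\mathcal G$ be a finite $p_j$-net in the ball $\{w\in\Pi_dH:\|w\|\le B/\sqrt{p_j}\}$, fixed in advance for each $(j,d)$.
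2. Let $\hat\Sigma_j$ be the empirical covariance, with divisor $M_j$, of $\sqrt{\ell_j}\,\psi(f_{D^i})$, $1\le i\le M_j$. Put $\hat\epsilon_j=(2\delta_j+2\operatorname{tail}_j(\hat\Sigma_j))^{2/3}$.
3. The stage *accepts* if $\operatorname{tr}\hat\Sigma_j\le4B^2$, $\hat\epsilon_j\le\alpha/4$, and
$$d+\#\mathcal G\le n,\qquad\|A\|\le2,\qquad\max_{1\le i\le M_j}\ \max_{w\in\mathcal G}\|G_{D^i}(w)-Aw\|\le p_j . \tag{8}$$

**The set $C_n$.** Let $\bar\theta_j$ be the average of $\psi(f_D)$ over $N_j$ disjoint blocks $D$ of length $\ell_j$, taken from the observations with index above $2^{-j}n$. Let $\hat\jmath$ be the largest accepting stage, and set
$$C_n=\bar\theta_j+\frac1{\sqrt{N_j\ell_j}}\ \mathcal E\big(\hat\Sigma_j,\ \alpha_{j-1}-\hat\epsilon_j\big)^{\hat\epsilon_j}\qquad\text{with }j=\hat\jmath. \tag{9}$$
If no stage accepts, put $\hat\jmath=0$. In that case $C_n$ is the ball of radius $2B/\sqrt{\alpha n}$ around $\psi(f_D)$, where $D$ consists of the observations with index above $n/2$.

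The function $T_D(u)-u$ is an ordinary kernel estimate for the loss $L(z,u(x)+t)$. Stopping a stage when the first condition in (8) fails, one needs at most $2n^{3/2}$ such convex fits in total. The constants in (7) are very conservative, however, and at moderate sample sizes no stage will be active.

Averaging over blocks is familiar from distributed estimation [24]. Levels increasing to $\alpha$ along a deterministic sequence appear in [8, Proposition 2.2].

**The interval $I_n$.** Let $D'$ consist of the first $\lceil n^{2/3}\rceil$ observations, and let $D=(z_1,\dots,z_\ell)$ consist of the others. If $\ell<4/\alpha$, put $I_n=[-B,B]$. Otherwise let
$$\hat v=n^{1/6}\big(T_{D'}(n^{-1/6}a)-f_{D'}\big),\qquad R=2B\big(1+\sqrt{2\log\ell}\,\big)/\sqrt\ell .$$
Call $f\in H$ *admissible* if there are $s_i\in\partial L(z_i,f(x_i))$ for which $u=f+\ell^{-1}\sum_is_i\Phi(x_i)$ satisfies
$$\|u\|\le\frac R2,\qquad|\langle\hat v,u\rangle|\le\frac{c_\alpha\hat\sigma}{\sqrt\ell}+\frac{B\,(4c_\alpha\sqrt{\log\ell}+12\alpha^{-3/2})}{\ell}. \tag{10}$$
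Here $\hat\sigma^2$ is the sample variance, with divisor $\ell-1$, of the numbers $s_i\hat v(x_i)$. Let $I_n$ be the convex hull of $\{\psi(f):f\text{ admissible}\}$. Finding its endpoints is in general a nonconvex problem. For $I_n$, coverage probabilities are understood as inner probabilities and expectations as outer expectations.

## 4 Applications

Regularity can be checked by differentiating the population risk twice.

**Lemma 4.1.** *Let $J:H\to H$ be bounded and linear. Suppose that for every $h\in H$ there are $g_t\in\partial\mathcal R_P(f_P+th)$ with $g_t=-f_P+tJh+o(t)$ as $t\downarrow0$. Then $K_P=I+J$ is invertible. If $\psi$ is Hadamard differentiable at $f_P$, then $P$ is regular with $A_P=\psi'_{f_P}K_P^{-1}$.*

In Examples 1–3, Theorem 3.2(c) thus applies to function values, other continuous linear functionals, squared norms and simultaneous bands. We omit the constant factor in the loss that comes from normalizing $\lambda_0$.

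**Example 1: Smooth losses.** Suppose that $L''$ exists and is bounded on $\mathcal X\times\mathcal Y\times[-a,a]$ for every $a$. Dominated convergence gives $Jh=P[L''(z,f_P(x))\,h(x)\Phi(x)]$. No smoothness of $k$ is needed.

**Example 2: Quantile regression.** For the pinball loss, suppose that the conditional densities $p(y|x)$ are uniformly bounded and continuous in $y$. Then $Jh=P[p(f_P(x)|x)\,h(x)\Phi(x)]$. For the $\varepsilon$-insensitive loss, the weight is $p(f_P(x)+\varepsilon|x)+p(f_P(x)-\varepsilon|x)$. If the densities are also uniformly Lipschitz in $y$, Theorem 3.5 applies.

**Example 3: Support vector classification.** Take the hinge loss, $\mathcal X=\mathbb R^q$ and a continuously differentiable $\Phi$. For $y=\pm1$, suppose that $P(dx,\{y\})$ has a continuous density $p_y$ with compact support, and that $\nabla f_P\ne0$ on $\{f_P=y\}\cap\operatorname{supp}p_y$. Differentiating $-\sum_yy\int1\{y(f_P+th)<1\}\,\Phi\,p_y\,dx$ by the implicit function theorem gives the surface integral
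$$Jh=\sum_{y=\pm1}\int_{\{f_P=y\}\cap\operatorname{supp}p_y}\frac{h\,p_y}{|\nabla f_P|}\,\Phi\,dS .$$

In Examples 2 and 3, the sets keep their level even if the density assumptions are false.

**Example 4: Mass on a kink.** Let $\mathcal X$ be a single point, $k=1$, and $L=c(1-yt)_+$ with $c>1$ and $y=\pm1$. Then $f_P$ is the number $c\,\mathbb EY$ clipped to $[-1,1]$. For $\psi=\mathrm{id}$, the distribution is regular exactly when $c|\mathbb EY|\ne1$. If $c|\mathbb EY|=1$, the limit law is not normal, and Theorem 3.4 rules out valid intervals of Wald type. Parts (a) and (b) of Theorem 3.2 still hold.

## 5 Conclusions

For kernel methods with a fixed regularization parameter, finite-sample coverage is compatible with the first-order size and shape of Gaussian confidence sets. Neither the loss nor the kernel has to be smooth. For linear functionals and nondegenerate noise, Gateaux differentiability describes exactly where this is possible. It remains open to find a version with practical constants, to determine the best exponent in Theorem 3.5, and to treat vanishing regularization.

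## 6 Appendix: Proofs

We write $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$. The quadratic Wasserstein distance between laws is denoted by $\mathcal W$; a random variable in its argument stands for its law.

To see (2), consider the set of all $P[s\Phi]$ with $L'_-\le s\le L'_+$, the derivatives being taken at $(z,f(x))$. It is the continuous linear image of a weakly compact convex subset of $L_2(P)$, hence closed and convex. Its support function is $h\mapsto P[L'_+h^+-L'_-h^-]$. By dominated convergence, this is the directional derivative of $\mathcal R_P$ at $f$. So the set equals $\partial\mathcal R_P(f)$, and (2) is the optimality condition. Inequality (3) follows from monotonicity of $\partial\mathcal R_P$. Since $T_P(P[L'_+(\cdot,0)\Phi])=0$, we also get $\|f_P\|\le Pb_0\le\rho$, and hence $|s_P|\le b$.

For an i.i.d. block $D$ of length $\ell$, write $W_\ell=W_D$ and $V_\ell=\sqrt\ell(\theta_P-\psi(f_D))$. The map $G_D$ is 1-Lipschitz and vanishes at $0$. So (4) gives
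$$V_\ell=G_D(W_\ell),\qquad\|V_\ell\|\le\|W_\ell\|. \tag{11}$$

**Lemma 6.1.** *For $P\in\mathcal P$ and every $\ell$, we have $\|W_\ell\|_2\le B$ and $\|W_\ell-\Pi_dW_\ell\|_2\le\omega(Pr_d)$. Moreover, $\|W_\ell1_\Gamma\|_2\le\omega(p)$ for every event $\Gamma$ of probability at most $p$.*

*Proof.* The first bound follows from independence. Likewise,
$$\|W_\ell-\Pi_dW_\ell\|_2\le(P[b^2r_d])^{1/2}\le t\sqrt{Pr_d}+\tau(t)$$
for all $t$, and $Pr_d\le1$. For the last bound, write $W_\ell=W'+W''$, where $W'$ and $W''$ are the centered normalized sums of $s_P\Phi1\{b\le t\}$ and $s_P\Phi1\{b>t\}$. Then $\|W''\|_2\le\tau(t)$. The centered summands of $W'$ have norm at most $2t$ and second moment at most $t^2$. Hence $\mathbb E\|W'\|^4\le4t^4+3t^4$, and Cauchy–Schwarz gives $\|W'1_\Gamma\|_2\le2tp^{1/4}$. ∎

Put $S_j=\sqrt{N_j\ell_j}(\theta_P-\bar\theta_j)$. This is the normalized sum of $N_j$ independent copies of $V_{\ell_j}$. Call an active stage *sound* if $\|\mathbb ES_j\|\le\delta_j$. Soundness depends on $P$ and $n$ but is not random. In the next two proofs we drop the indices $j$ and $\ell$ where possible.

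**Lemma 6.2.** *For every $P\in\mathcal P$, an active stage that is not sound accepts with probability at most $2\delta_j$.*

*Proof.* We first show that the chosen $d$ satisfies $Pr_d\le\eta$ with probability at least $1-\delta$. Since $Pr_i\downarrow0$, we may assume that there is a largest $i$ with $Pr_i>\eta$. If $d\le i$, then $P_{D^0}r_i\le\eta/2$. By Hoeffding's inequality this has probability at most $e^{-\ell\eta^2/2}\le\delta$.

Now condition on a block $D^0$ for which $Pr_d\le\eta$ and $\|A\|\le2$. Say that an independent block $D$ *fails* if $\|G_D(w)-Aw\|>p$ for some $w\in\mathcal G$. We claim that the failure probability exceeds $p$.

Suppose not. Then, outside an event $\Gamma$ of probability at most $2p$, the block does not fail and $\|W\|\le B/\sqrt p$. The map $G_D-A$ is 3-Lipschitz and vanishes at $0$. Off $\Gamma$, we compare $W$ with a point of $\mathcal G$ within distance $p$ of $\Pi_dW$ and use (11) to get
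$$\|V-AW\|\le4p+3\|W-\Pi_dW\|.$$
On $\Gamma$ we have $\|V-AW\|\le3\|W\|$. Since $\mathbb EW=0$, Lemma 6.1 and Cauchy–Schwarz yield
$$\|\mathbb EV\|\le\mathbb E\|V-AW\|\le4p+3\omega(\eta)+3\sqrt{2p}\,\omega(2p).$$
By (7) the stage would be sound. This contradiction proves the claim.

Consequently, the conditional probability that none of $D^1,\dots,D^M$ fails is at most $(1-p)^M\le\delta$. ∎

**Lemma 6.3.** *For every $P\in\mathcal P$ and every active stage, with probability at least $1-\delta_j$ both of the following hold:*
$$\mathcal W\big(S_j-\mathbb ES_j,\ \mathcal N(0,\hat\Sigma_j)\big)\le\delta_j+2\operatorname{tail}_j(\hat\Sigma_j),\qquad\operatorname{tail}_j(\hat\Sigma_j)\le\operatorname{tail}_j(\operatorname{Cov}V_{\ell_j})+\delta_j .$$

*Proof.* We use three facts.

(i) Let $U$ and $U'$ be jointly distributed. The $\mathcal W$-distance between their centered normalized i.i.d. sums is at most $\|U-U'\|_2$, by termwise coupling as in [4]. The same bound holds between the centered Gaussian laws with their covariances, by taking a Gaussian pair with the covariance of $(U,U')$. It also holds for the difference of the values of $\operatorname{tail}_j$, by the triangle inequality.

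(ii) For i.i.d. centered vectors in $\mathbb R^j$ of norm at most $\beta$, the normalized sum of $N$ terms is within $\mathcal W$-distance $5\beta\sqrt j(1+\log N)/\sqrt N$ of the centered Gaussian law with the same covariance [25, Theorem 1.1].

(iii) In $\mathbb R^j$, $\mathcal W(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm HS}\le\sqrt j\,\|\Sigma-\Sigma'\|^{1/2}$.

Let $V^1,\dots,V^M$ be the copies of $V$ that belong to $D^1,\dots,D^M$. Their empirical covariance is $\hat\Sigma$. Put $c=BM^{1/8}$ and $V'=V1\{\|V\|\le c\}$. Let $\Sigma'$ and $\hat\Sigma'$ be the true and empirical covariances of $V'$. Let $\gamma$ and $\hat\gamma$ be the true and empirical $L_2$-norms of $V-V'$. By (11) and Lemma 6.1, $\mathbb E\hat\gamma\le\gamma\le\omega(M^{-1/4})$.

Pass successively through the centered normalized sums of $V$, $V'$ and $\Pi'_jV'$. Then pass through the Gaussian laws with covariances $\Pi'_j\Sigma'\Pi'_j$, $\Pi'_j\hat\Sigma'\Pi'_j$, $\Pi'_j\hat\Sigma\Pi'_j$ and $\hat\Sigma$. Since $1+\log N\le2N^{1/4}$ and $N\ge M$, the total distance is at most
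$$\gamma+\operatorname{tail}_j(\Sigma')+20c\sqrt j\,M^{-1/4}+\sqrt j\,\|\hat\Sigma'-\Sigma'\|^{1/2}+\hat\gamma+\operatorname{tail}_j(\hat\Sigma).$$
By (i), both assertions therefore hold with $\delta$ replaced by
$$\Delta=\gamma+2\hat\gamma+20c\sqrt j\,M^{-1/4}+\sqrt j\,\|\hat\Sigma'-\Sigma'\|^{1/2}+|\operatorname{tail}_j(\hat\Sigma')-\operatorname{tail}_j(\Sigma')|.$$

The vector $U=V'-\mathbb EV'$ satisfies $\mathbb E\|U\|^2\le c^2$ and $\mathbb E\|U\|^4\le4c^4$, and
$$\hat\Sigma'=M^{-1}\sum_iU^i\otimes U^i-\bar U\otimes\bar U .$$
Hence $\|\hat\Sigma'-\Sigma'\|_{\rm HS}$ and $|\operatorname{tail}_j(\hat\Sigma')^2-\operatorname{tail}_j(\Sigma')^2|$ both have expectation at most $2c^2/\sqrt M+c^2/M\le3c^2/\sqrt M$. With (7), it follows that
$$\mathbb E\Delta\le3\omega(M^{-1/4})+24c\sqrt j\,M^{-1/4}\le\delta^2 .$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 3.2(a) and (b).** Let $C^{(j)}$ be the output when only the stages $1,\dots,j$ are available. It depends only on observations with index above $2^{-j-1}n$. We show by induction that $\mathbb P(\theta_P\notin C^{(j)})\le\alpha_j$. This gives (a), because $C_n=C^{(j)}$ for large $j$.

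For $j=0$, the claim follows from (11), Lemma 6.1 and Markov's inequality. An inactive stage changes nothing, so let stage $j$ be active. Condition on its blocks $D^0,\dots,D^{M_j}$. They are independent of $S_j$ and of $C^{(j-1)}$.

If the stage rejects, the conditional error probability is at most $\alpha_{j-1}$ by induction. Outside an event of probability at most $3\delta_j$, Lemmas 6.2 and 6.3 show that acceptance implies
$$\mathcal W\big(S_j,\mathcal N(0,\hat\Sigma_j)\big)\le2\delta_j+2\operatorname{tail}_j(\hat\Sigma_j)=\hat\epsilon_j^{\,3/2}.$$
In that case $S_j$ can be coupled with $\mathbb G\sim\mathcal N(0,\hat\Sigma_j)$ so that $\|S_j-\mathbb G\|>\hat\epsilon_j$ has probability at most $\hat\epsilon_j$. The set (9) then has conditional error probability at most $(\alpha_{j-1}-\hat\epsilon_j)+\hat\epsilon_j$. The total error probability is at most $\alpha_{j-1}+3\delta_j=\alpha_j$.

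For (b), the fraction $\pi_j=N_j\ell_j/n$ satisfies
$$1\ge\pi_j\ge(1-2^{-j})\frac{\ell_j}{\ell_j+1}\ge\frac14. \tag{12}$$
At an accepting stage, $\alpha_{j-1}-\hat\epsilon_j\ge\alpha/4$ and $\operatorname{tr}\hat\Sigma_j\le4B^2$. By Markov's inequality, the set $\mathcal E$ in (9) has radius at most $4B\sqrt{m/\alpha}$. Together with $\hat\epsilon_j\le\frac14$ and (12), this gives the bound. The ball used when $\hat\jmath=0$ also satisfies it. ∎

For (c), we must show that regular distributions pass the test (8).

**Lemma 6.4.** *Let $P\in\mathcal P$ be regular and let $D$ be a block of length $\ell\to\infty$. Then $G_D(w)\to A_Pw$ in probability for every $w\in H$, and $\|V_\ell-A_PW_\ell\|_2\to0$.*

*Proof.* Fix $w$. Write $t=\ell^{-1/2}$, $W=W_\ell$, $s=s_P$, and take $\ell$ so large that $t\|w\|\le1$. Define $h_t$ and $\hat h$ by
$$T_P(tw)=f_P+th_t,\qquad T_D(t(W+w))=f_P+t\hat h .$$
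By (3) and (4), both have norm at most $\|w\|$. In Steps 1–3 we prove that $\|\hat h-h_t\|\to0$ in probability.

Let $s_t$ satisfy (2) for $u=tw$. Put $\varepsilon_t=s_t-s$ and $U=\sqrt\ell(P_D-P)[\varepsilon_t\Phi]$. Then $|\varepsilon_t|\le2b$. By (2), $T_P(tw)=T_D(t(W+w+U))$. So (3) gives
$$\|h_t-\hat h\|^2\le\langle U,h_t-\hat h\rangle. \tag{13}$$

*Step 1: the directions $h_t$ and $\hat h$.* With $L'_\pm$ evaluated at $(z,f_P(x))$, define
$$\kappa_h=(L'_+-s)h^++(s-L'_-)h^-\ge0,\qquad\mathcal C=\{h\in H:P\kappa_h=0\}.$$
By monotonicity, every $s'\in\partial L(z,f_P(x)+th(x))$ satisfies $(s'-s(z))h(x)\ge\kappa_h(z)$. From (2) we have
$$P[\varepsilon_t\Phi]=t(w-h_t). \tag{14}$$
Taking the inner product with $h_t$ gives $P\kappa_{h_t}\le t\|w\|^2$. The same argument for $P_D$ gives $P_D\kappa_{\hat h}\le t\|w\|^2$.

We have $|\kappa_h-\kappa_{h'}|\le2b|h-h'|$, $|h-\Pi_dh|\le\|h\|\sqrt{r_d}$, and $P[b\sqrt{r_d}]\to0$. The law of large numbers, applied to finite nets in $\Pi_dH$, shows that $\sup_{\|h\|\le\|w\|}|(P_D-P)\kappa_h|\to0$ in probability. Hence $P\kappa_{\hat h}\to0$ in probability.

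Let $\Pi$ be the projection onto the closed span of $\mathcal C$. Weak convergence in $H$ implies pointwise convergence. By dominated convergence, every weak cluster point of a bounded sequence with $P\kappa_h\to0$ lies in $\mathcal C$. Weak compactness of balls now shows that, for each fixed $d$, both $\Pi_d(I-\Pi)h_t$ and $\Pi_d(I-\Pi)\hat h$ tend to $0$ in probability.

*Step 2: the noise in the span of $\mathcal C$.* Let $h\in\mathcal C$. Almost surely, $s=L'_+$ where $h>0$ and $s=L'_-$ where $h<0$. Every cluster point of $s_t(z)$ lies in $[L'_-,L'_+]$, so $(\varepsilon_th)^+\to0$ almost surely. By (14), $P[\varepsilon_th]\to0$. Domination by $2b\|h\|$ gives $\varepsilon_th\to0$ in $L_1(P)$, and then in $L_2(P)$.

This convergence extends to the linear span of $\mathcal C$. Choose an orthonormal basis $(c_i)$ of $\Pi H$ inside that span. Then
$$\mathbb E\|\Pi U\|^2\le\sum_iP[\varepsilon_t^2c_i^2]\longrightarrow0,$$
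because the terms are dominated by the summable sequence $4P[b^2c_i^2]$.

*Step 3: combining the two steps.* For $h\in\{h_t,\hat h\}$,
$$|\langle U,h\rangle|\le\|\Pi U\|\,\|w\|+\|U\|\,\|\Pi_d(I-\Pi)h\|+\|U-\Pi_dU\|\,\|w\|.$$
Here $\|U\|_2\le2B$ and $\|U-\Pi_dU\|_2^2\le4P[b^2r_d]$. Let $\ell\to\infty$ and then $d\to\infty$. By (13), $\|\hat h-h_t\|\to0$ in probability.

*Step 4: conclusion.* The random maps $\Psi(w)=t^{-1}[\psi(T_D(t(W+w)))-\theta_P]$ are 1-Lipschitz. By Step 3 and (5), they converge to $A_P$ in probability at each point, and hence uniformly on compact sets. The sequence $W_\ell$ is tight by the central limit theorem in $H$. Since
$$G_D(w)=\Psi(w-W)-\Psi(-W),\qquad V_\ell=-\Psi(-W),$$
both assertions hold in probability. Finally, $\|V_\ell-A_PW_\ell\|^2\le4\|W_\ell\|^2$ is uniformly integrable by Lemma 6.1. ∎

**Proof of Theorem 3.2(c).** The expansion of $\psi(f_{\mathbf D_n})$ is Lemma 6.4 with $\ell=n$. The central limit theorem holds in $\mathcal W$, since second moments are preserved. Therefore
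$$\zeta_n=\sup_{\ell\ge\sqrt n}\max\big\{\|V_\ell-A_PW_\ell\|_2,\ \mathcal W(A_PW_\ell,\mathcal N(0,\Sigma_P))\big\}\longrightarrow0 .$$
Put $\nu_{j,n}=\operatorname{tail}_j(\Sigma_P)+\delta_j+\zeta_n$. This quantity decreases in $j$ and tends to $0$ as $j,n\to\infty$. At an active stage, $\mathcal W(S_j-\mathbb ES_j,\mathcal N(0,\Sigma_P))\le2\zeta_n$. So on the event of Lemma 6.3 we have $\operatorname{tail}_j(\hat\Sigma_j)\le\nu_{j,n}$ and
$$\hat\epsilon_j^{\,3/2}\le4\nu_{j,n},\qquad\mathcal W\big(\mathcal N(0,\hat\Sigma_j),\mathcal N(0,\Sigma_P)\big)\le4\nu_{j,n}. \tag{15}$$

*The selected stage.* Fix $j$ and let $n\to\infty$. Then $\ell_j$ grows linearly in $n$, so the stage is eventually active. By the law of large numbers, $d$ is bounded by a constant with probability tending to one. Thus (8) involves only finitely many blocks and vectors $w$. By Lemma 6.4, $\|A-A_P\Pi_d\|\to0$ in probability, and (8) holds with probability tending to one.

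For large $j$ and $n$, (15) implies the other two acceptance conditions, because $\operatorname{tr}\Sigma_P\le B^2$. Hence $\liminf_n\mathbb P(\hat\jmath\ge j)\ge1-\delta_j$ for all large $j$. This means that $\hat\jmath\to\infty$ in probability.

*The shape.* The bounds (15) hold at all active stages $j\ge j_0$ with probability at least $1-\sum_{j\ge j_0}\delta_j$. With (12), we obtain in probability
$$\hat\epsilon_{\hat\jmath}\to0,\qquad\alpha_{\hat\jmath-1}\to\alpha,\qquad\pi_{\hat\jmath}\to1,\qquad\mathcal W\big(\mathcal N(0,\hat\Sigma_{\hat\jmath}),\mathcal N(0,\Sigma_P)\big)\to0 .$$
The set $\mathcal E(\Sigma,\beta)$ depends continuously on $(\mathcal N(0,\Sigma),\beta)$. For ellipsoids this is continuity of the matrix square root. For balls, the support of a centered Gaussian law is a linear subspace. So the support of $|\mathbb G|$ is $\{0\}$ or $[0,\infty)$, its quantiles are unique, and they are continuous under weak convergence. Thus $\sqrt n(C_n-\bar\theta_{\hat\jmath})\to\mathcal E(\Sigma_P,\alpha)$ in probability.

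*The center.* If $\bar\xi$ is the mean of the scores over a fixed set of $\pi n$ indices, then $\|\sqrt n\,\bar\xi-W_n\|_2\le B\sqrt{1/\pi-1}$. At a sound stage, it follows that
$$\big\|\sqrt n(\theta_P-\bar\theta_j)-A_PW_n\big\|_2\le2(\delta_j+\zeta_n)+B\sqrt{1/\pi_j-1}. \tag{16}$$
Fix $j_0\geq1$, and let $W^\circ$ be $\sqrt n$ times the mean of the scores with index above $2^{-j_0}n$. Then $\|W^\circ-W_n\|_2\le B(2^{j_0}-1)^{-1/2}$.

For $j\ge j_0$, the variable $E_j=\sqrt n(\theta_P-\bar\theta_j)-A_PW^\circ$ uses only indices above $2^{-j}n$. It is therefore independent of the event $\{\hat\jmath=j\}$. By Lemma 6.2, for $x>0$,
$$\mathbb P\big(\hat\jmath\ge j_0,\ \|E_{\hat\jmath}\|>x\big)\le2\sum_{j\ge j_0}\delta_j+x^{-2}\sup_{j\ge j_0\text{ sound}}\|E_j\|_2^2 .$$
Let $n\to\infty$ and then $j_0\to\infty$, using (12) and (16). We obtain $\sqrt n(\theta_P-\bar\theta_{\hat\jmath})=A_PW_n+o_P(1)=V_n+o_P(1)$. This proves (6).

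*The level.* We have $V_n\leadsto\mathbb G\sim\mathcal N(0,\Sigma_P)$. By (6) and the portmanteau theorem,
$$\limsup_n\mathbb P(\theta_P\in C_n)\le\mathbb P\big(\mathbb G\in\mathcal E(\Sigma_P,\alpha)\big).$$
For nondegenerate $\Sigma_P$, the right side equals $1-\alpha$. For ellipsoids this is immediate. For balls, the distribution function of $|\mathbb G|$ is positive and log-concave on $(0,\infty)$, hence continuous there. It has no atom at $0$, because a proper closed subspace of the support is a null set. Part (a) gives the matching lower bound. ∎

**Proof of Lemma 4.1.** Monotonicity of $\partial\mathcal R_P$ gives $\langle Jh,h\rangle\ge0$. So $K_P$ is invertible by the Lax–Milgram theorem. By optimality, $f_P+th=T_P(tK_Ph+o(t))$. Since $T_P$ is Lipschitz, $T_P(tw)=f_P+tK_P^{-1}w+o(t)$ for every $w$. Now apply the chain rule. ∎

**Proof of Corollary 3.3.** Example 1 shows that $P$ is regular and that $\Sigma_P$ is the matrix of [10, Proposition 3.4]. By [10, Theorem 3.6], the covariance estimator used there converges to $\Sigma_P$ almost surely. The ellipsoid is centered at $\psi(f)$, where $f$ is the estimate with a regularization parameter $\Lambda_n=\frac12+o_P(n^{-1/2})$. By (2), $f=T_{\mathbf D_n}((1-2\Lambda_n)f)$. Hence $\|f-f_{\mathbf D_n}\|\le|1-2\Lambda_n|\,\|f\|$, which is $o_P(n^{-1/2})$ because $\|f_{\mathbf D_n}\|=O_P(1)$. So that ellipsoid also satisfies (6). ∎

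**Proof of Theorem 3.4.** (a) Sufficiency is Theorem 3.2. For necessity, let $g$ be bounded with $Pg=0$. Put $P_t=(1+tg)P$ for $0<t\|g\|_\infty\le\frac12$, and $w_g=P[gs_P\Phi]$.

For $t=n^{-1/2}$, the product measures $P_t^n$ are contiguous to $P^n$. By Le Cam's third lemma, $\sqrt n\,P_{\mathbf D_n}\phi\leadsto\mathcal N(P[\phi g],P\phi^2)$ under $P_t^n$. A normal variable falls into a non-centered interval of half-length $c_\alpha$ standard deviations with probability less than $1-\alpha$; this remains true for variance zero. Validity therefore forces
$$\sqrt n\,\big(\theta_{P_{1/\sqrt n}}-\theta_P\big)\longrightarrow P[\phi g]. \tag{17}$$

Next we compare reweighting with tilting. Let
$$\Delta_f(z)=L(z,f(x))-L(z,f_P(x))-s_P(z)(f-f_P)(x)\ge0 .$$
The function $f'=T_P(-tw_g)$ minimizes
$$P\Delta_f+\tfrac12\|f-f_P\|^2+t\langle w_g,f-f_P\rangle ,$$
and $f''=f_{P_t}$ minimizes the same expression plus $tP[g\Delta_f]$. Both minima are at most $0$, so $P\Delta_{f'}$ and $P\Delta_{f''}$ are at most $t^2\|w_g\|^2$. Strong convexity gives
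$$\|f'-f''\|^2\le t\|g\|_\infty(P\Delta_{f'}+P\Delta_{f''})=O(t^3).$$
By (17), the quotient in (5) for $w=-w_g$ converges to $P[\phi g]$ along $t=n^{-1/2}$. By the Lipschitz property, it converges as $t\downarrow0$.

Let $H_0$ consist of the functions in $H$ that vanish $P$-almost surely. For $h\in H_0$ we have $T_P(u+h)=T_P(u)+h$. So the limit in (5) exists and is linear on the subspace $\{w_g\}_g+H_0$.

If $h$ is orthogonal to every $w_g$, then $s_Ph$ is almost surely constant, and the variance condition gives $h\in H_0$. The subspace is therefore dense. The quotients in (5) are 1-Lipschitz in $w$, so (5) holds on all of $H$.

(b) Write $L=c(y-t)^2/2$. Then $f_P=cK_P^{-1}P[y\Phi]$ with $K_P=I+cP[\Phi\otimes\Phi]$, and every $P\in\mathcal P$ is regular. Fix the law of $X$. Under $P$, let $Y=\pm\epsilon$ with equal probabilities, independently of $X$, where $\epsilon\le\frac12$. Then $\theta_P=0$ and $\sigma_P\le c\epsilon$. The function $v=K_P^{-1}a\ne0$ does not depend on $\epsilon$.

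Choose $x_0$ with $v(x_0)\ne0$, and $\beta>0$ with $e^{-\beta}>\alpha$. For $n>\beta$, put
$$Q_n=(1-\beta/n)P+(\beta/n)\,\delta_{(x_0,\sqrt{n/(2\beta)})}\in\mathcal P .$$
Then $\sqrt n\,\theta_{Q_n}\to c\sqrt{\beta/2}\,v(x_0)\ne0$. If (6) holds at $P$, then $\liminf_nP^n(\theta_{Q_n}\notin C_n)$ is arbitrarily close to one for small $\epsilon$. Since $Q_n^n\ge(1-\beta/n)^nP^n$, the error probability under $Q_n$ eventually exceeds $\alpha$. ∎

The proof of Theorem 3.5 needs a bound on subgradients that does not depend on the kernel. We obtain it by combining chaining with the PAC-Bayesian inequality, an idea that appears in [1]. From now on, $C$ denotes constants that depend only on $\alpha$, $B$ and $B'$.

**Lemma 6.5.** *Let the assumptions of Theorem 3.5 on $L$ and $\mu$ hold. Let $D=(z_1,\dots,z_\ell)$ be i.i.d., $\|v\|\le1$ and $R\ge1/\ell$. Define*
$$\Xi=\sup\Big|\frac1\ell\sum_i\big(s_i-s_P(z_i)\big)v(x_i)-P\big[\big(\mu(\cdot,f_P+h)-\mu(\cdot,f_P)\big)v\big]\Big|,$$
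*where the supremum is over $\|h\|\le R$ and $s_i\in\partial L(z_i,(f_P+h)(x_i))$. Then $\mathbb E\,\Xi\le C(R^2/\ell)^{1/3}$.*

*Proof.* Put $\varphi(z,t)=L'_+(z,f_P(x)+t)$. Monotonicity gives
$$\int|\varphi(z,t)-\varphi(z,t')|\,P(dy|x)\le B'|t-t'|. \tag{18}$$
In particular, $s_P=\varphi(\cdot,0)$ almost surely. For $\eta\sim\mathcal N(0,k(x,x))$, define the smoothing operator $\mathsf S_\gamma\phi(z,t)=\mathbb E_\eta\phi(z,t+\gamma\eta)$.

Let $\gamma_*=(R^2/\ell)^{1/3}\le R$ and $\gamma_i=2^{-i/2}R$. Let $I$ be the largest index with $\gamma_I\ge\gamma_*$. Put
$$\phi_0=v\,(\varphi-\varphi(\cdot,0)),\qquad\phi_i=v\,(\varphi-\mathsf S_{\gamma_i}\varphi)\quad(1\le i\le I),$$
$$\phi_{I+1}(z,t)=|v(x)|\ \mathbb E_\eta\big|\varphi(z,t+\gamma_{I+1}\eta)-\varphi(z,t-\gamma_{I+1}\eta)\big| .$$
All these functions are bounded by $2B$. By (18), for $\|h\|\le R$,
$$P\big[(\mathsf S_{\gamma_i}|\phi_i|)(z,h(x))\big]\le2B'\gamma_i\qquad(0\le i\le I+1). \tag{19}$$
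Since $\mathsf S_{\gamma_i}\mathsf S_{\gamma_i}=\mathsf S_{\gamma_{i-1}}$, we have
$$v\,(\mathsf S_{\gamma_I}\varphi-\varphi(\cdot,0))=\sum_{i=0}^I\mathsf S_{\gamma_i}\phi_i .$$

Moreover, every $s\in\partial L(z,f_P(x)+t)$ satisfies
$$|v(x)|\,|s-\mathsf S_{\gamma_I}\varphi(z,t)|\le\mathsf S_{\gamma_{I+1}}\phi_{I+1}(z,t).$$
Indeed, if $k(x,x)=0$ then $v(x)=0$. Otherwise $s$ is a median of $U=\varphi(z,t+\gamma_I\eta)$, so $|s-\mathbb EU|\le\mathbb E|U-s|\le\mathbb E|U-U'|$ for an independent copy $U'$. Rotating the two Gaussian variables by 45 degrees gives the displayed bound. Together with (19), these relations yield
$$\Xi\le4B'\gamma_{I+1}+\sum_{i=0}^{I+1}\Xi_i,\qquad\Xi_i=\sup_{\|h\|\le R}\big|(P_D-P)\,\mathsf S_{\gamma_i}\phi_i(z,h(x))\big| .$$

Fix $i$ and write $\gamma=\gamma_i$. For a real sequence $g$, put $g(x)=\sum_\nu g_\nu e_\nu(x)$, or $0$ if the series diverges, and $\phi^g(z)=\phi_i(z,g(x))$. Let $\Gamma_h$ be the product of the laws $\mathcal N(\langle h,e_\nu\rangle,\gamma^2)$. Then
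$$\int\phi^g(z)\,\Gamma_h(dg)=\mathsf S_\gamma\phi_i(z,h(x)),\qquad\operatorname{KL}(\Gamma_h,\Gamma_0)=\frac{\|h\|^2}{2\gamma^2}.$$
Let $0<\lambda\le1/(4B)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the variables
$$Y_\pm=\int\exp\big(\pm\lambda\ell(P_D-P)\phi^g-\lambda^2\ell P(\phi^g)^2\big)\,\Gamma_0(dg)$$
have expectation at most one. The inequality $\int\chi\,d\Gamma_h\le\operatorname{KL}(\Gamma_h,\Gamma_0)+\log\int e^\chi d\Gamma_0$ and (19) give
$$\Xi_i\le4BB'\lambda\gamma+\frac{R^2/(2\gamma^2)+\log(Y_++Y_-)}{\lambda\ell}.$$
Take expectations, use $\mathbb E\log(Y_++Y_-)\le\log2$ and $\gamma\le R$, and optimize over $\lambda$. This gives
$$\mathbb E\,\Xi_i\le C\big(\gamma_*^{3/2}\gamma_i^{-1/2}+\gamma_*^3\gamma_i^{-2}\big).$$
The sum of these bounds over $i\le I+1$ is at most $C\gamma_*$. ∎

**Proof of Theorem 3.5.** Since $|\theta_P|\le B$, the case $\ell<4/\alpha$ is trivial. Let $\ell\ge4/\alpha$, and note that $\|\hat v\|\le1$.

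*Validity.* Condition on $D'$, and take $f=f_P$ and $s_i=s_P(z_i)$. Then $u$ equals $u_0=(P_D-P)[s_P\Phi]$. We have $\mathbb E\|u_0\|\le B/\sqrt\ell$, so McDiarmid's inequality gives $\mathbb P(\|u_0\|>R/2)\le1/\ell$.

The number $\langle\hat v,u_0\rangle$ is the centered mean of the i.i.d. variables $s_P(z_i)\hat v(x_i)\in[-B,B]$. Let $\sigma^2$ be their variance; we may assume $\sigma>0$. For variables in $[0,1]$, [14, Theorem 10] states that $\sigma\le\hat\sigma+\sqrt{2\log(1/\delta)/(\ell-1)}$ with probability at least $1-\delta$. Here it gives $\sigma\le\hat\sigma+4B\sqrt{\log\ell/\ell}$ with probability at least $1-1/\ell$.

Put $y=B/(\sigma\sqrt\ell)\ge1/\ell$ and $c=12\alpha^{-3/2}$. It remains to show that
$$\mathbb P\big(\sqrt\ell\,|\langle\hat v,u_0\rangle|>\sigma(c_\alpha+cy)\big)\le\alpha-2/\ell. \tag{20}$$
If $y\ge\alpha/8$, Chebyshev's inequality bounds the left side by $(cy)^{-2}\le\alpha/2\le\alpha-2/\ell$.

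Now let $y<\alpha/8$. The function $y\mapsto\mathbb P(|\mathcal N(0,1)|>c_\alpha+cy)$ is convex on $[0,\infty)$. It equals $\alpha$ at $0$ and is at most $\alpha/2$ at $\alpha/8$, so in between it is at most $\alpha-4y$. The Berry–Esseen inequality holds with a constant below $\frac12$ [19], and the third absolute central moment is at most $2B\sigma^2$. The normal approximation thus adds at most $2y$. This proves (20).

*Length.* Put $K_P=I+P[\partial_t\mu(x,f_P(x))\,\Phi\otimes\Phi]$. For $h\in H$,
$$\big\|h+P\big[(\mu(\cdot,f_P+h)-\mu(\cdot,f_P))\Phi\big]-K_Ph\big\|\le B'\|h\|^2/2. \tag{21}$$
By Lemma 4.1, $P$ is regular. With $v=K_P^{-1}a$ we have $\|v\|\le1$ and $\sigma_P^2=\operatorname{Var}(s_Pv)$.

By (21), (2) and (3), $\|T_P(ta)-f_P-tv\|\le B't^2/2$. The argument for (4) applies to any fixed tilt $u$ and gives $\mathbb E\|T_{D'}(u)-T_P(u)\|\le Bn^{-1/3}$. Hence
$$\mathbb E\|\hat v-v\|\le Cn^{-1/6}.$$

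Every admissible $f$ equals $T_D(u)$ with $\|u\|\le R/2$. So $I_n$ always has length at most $R$, and the event $\|u_0\|>R/2$ contributes at most $R/\ell$ to the expected length.

Off this event, $h=f-f_P$ satisfies $\|h\|\le\|u-u_0\|\le R$, and
$$u-u_0=h+\frac1\ell\sum_i\big(s_i-s_P(z_i)\big)\Phi(x_i).$$
Take the inner product with $v$. Using (21) and $\langle v,K_Ph\rangle=\langle a,h\rangle$, we get
$$\big|\psi(f)-\theta_P+\langle v,u_0\rangle\big|\le|\langle\hat v,u\rangle|+\tfrac R2\|\hat v-v\|+\tfrac12B'R^2+\Xi. \tag{22}$$

Let $\sigma_\ell$ be the sample standard deviation of the numbers $s_P(z_i)v(x_i)$, and put
$$\chi(z)=L'_+(z,f_P(x)+R)-L'_-(z,f_P(x)-R).$$
For every admissible choice of $f$ and $(s_i)$,
$$\hat\sigma\le\sigma_\ell+\sqrt2\,\big(B\|\hat v-v\|+(P_D\chi^2)^{1/2}\big).$$
Here $\mathbb E\sigma_\ell\le\sigma_P$ and $P\chi^2\le4BB'R$. Insert this bound into (10) and then into (22). With Lemma 6.5, we obtain
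$$\mathbb E\operatorname{length}(I_n)\le\frac{2c_\alpha\sigma_P}{\sqrt\ell}+C\Big(Rn^{-1/6}+\sqrt{R/\ell}+R^2+(R^2/\ell)^{1/3}\Big).$$
Since $R\le C\sqrt{\log n/n}$ and $\ell^{-1/2}\le n^{-1/2}+Cn^{-5/6}$, the theorem follows. ∎
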